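# Private Vetting of Untrusted Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that takes data from an external source would like to check it against a trusted reference sample, but often neither side may reveal its data. We determine for which binary hypothesis classes this check, a test of the discrepancy between two distributions, is possible under $(\varepsilon,\delta)$-differential privacy, with $\delta$ an arbitrarily small inverse polynomial in the sample size. If the class has Littlestone dimension $d$ and dual VC dimension $d^*$, then one message and $\tilde O(d^3\sqrt{d^*})$ examples suffice at fixed accuracy and $\varepsilon$. The message is a synthetic dataset, produced by a computationally inefficient algorithm. The factor $\sqrt{d^*}$ is necessary, and earlier general bounds had the larger dual Littlestone dimension in place of $d^*$. If $d$ is infinite and the VC dimension is finite, as for linear classifiers, no sample size gives privacy against unbounded parties. Against polynomial-time parties, one sample size suffices for all finite subdomains if and only if oblivious transfer exists, with security on both sides required for infinitely many security parameters. The lower bounds place no restriction on the number of rounds.

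## 1. Introduction

Training data is often collected from parties whose reliability is unknown. Konstantinov & Lampert (2019) proposed to compare each such source with a trusted reference dataset and to weight it accordingly. The comparison uses the *discrepancy*: the largest difference between the errors that one hypothesis makes on the two datasets.

Hospitals and laboratories, however, usually cannot exchange their records. For the case in which neither dataset can be shared, Konstantinov and Lampert suggest estimating the discrepancy through gradient queries. They give no formal privacy guarantee for this step. A trusted curator could simply add a little noise to the empirical discrepancy, but two parties on their own have no such option.

This paper asks *when a source can be vetted with both datasets kept private, and how much data this takes*. For binary classification and polynomially small $\delta$, there are three cases.

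1. **Finite Littlestone dimension.** The source can send a private synthetic dataset. We give an algorithm that needs $\tilde O(d^3\sqrt{d^*})$ examples, and every protocol needs $\Omega(\sqrt{d^*})$. So for every such class, the dual VC dimension determines the sample size up to a factor polynomial in $d$.
2. **Infinite Littlestone dimension and finite VC dimension.** Statistical privacy is impossible. Computational privacy, with a sample size independent of the finite subdomain in use, is *equivalent to oblivious transfer*, both in the infinitely-often sense.
3. **Infinite VC dimension.** Vetting is impossible even without privacy, by a standard birthday argument.

The first case rests on a structural fact. After enlarging a Littlestone class and giving its members data-independent bonuses, every objective that depends on few points has few near-maximizers. The class can then be treated almost as if it were finite. The second case rests on a reduction that turns any vetting protocol into a secure AND gate.

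## 2. Related work

Robust learning from corrupted batches is studied by Qiao & Valiant (2018) and Jain & Orlitsky (2020), among others. There the learner sees the data, so the questions considered here do not arise.

The work closest to our upper bound concerns *private query release*. Bousquet et al. (2020) and Bun et al. (2020) together show that Littlestone classes admit private synthetic data. Ghazi et al. (2021) reach accuracy $\gamma$ with $\tilde O(d^6\sqrt{d_L^*}/(\gamma^3\varepsilon))$ examples, where $d_L^*$ is the dual Littlestone dimension, and Li et al. (2025) reduce $\gamma^{-3}$ to $\gamma^{-2}$. These are the best general bounds we know of. We keep $\gamma^{-3}$, replace $d^6$ by $d^3$, and replace $d_L^*$ by $d^*\le d_L^*$. The last change can save a factor exponential in $d$. For query release itself, a factor $\sqrt{d^*}$ is known to be necessary up to logarithms (Bun et al., 2014).

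In *two-party differential privacy*, the first strong separations from the curator model are due to McGregor et al. (2010). Closest in motivation is Haghifam et al. (2026), where two parties decide under pure privacy whether one hypothesis fits their pooled data. For thresholds on $m$ points they obtain the gap $\tilde\Theta(\log\log m/\varepsilon)$. Asi et al. (2026) prove a square-root-of-dimension lower bound for selection from private aggregates. Our statistical $\sqrt{d^*}$ bound uses related, standard tools, and we include it to show that the algorithm is tight.

For *computational privacy* (Mironov et al., 2009), sufficiently accurate protocols are known to imply oblivious transfer for XOR (Haitner et al., 2019) and for the inner product (Haitner et al., 2025). The latter paper asks for characterizations that cover more tasks. We give one for vetting, over all binary classes.

Several ideas are borrowed. The outer loop of our algorithm is DualQuery (Gaboardi et al., 2014). The bonuses are a finite version of Cantor–Bendixson rank, related to the irreducible classes of Ghazi et al. (2021) and Lyu (2025). The counting in Lemma 1 comes from query learning (Hegedűs, 1995; Chase & Freitag, 2020). The lower bounds use Ramsey's theorem as in Alon et al. (2019), fingerprinting (Bun et al., 2014; Dwork et al., 2015), the cut-and-paste property (Bar-Yossef et al., 2004), and the completeness of AND (Kilian, 1991).

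## 3. Private vetting of untrusted sources

### 3.1 Theory

**Setup.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two hypotheses, one of them nonconstant. We make the usual measurability assumptions for uniform convergence. For a distribution or dataset $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_P(h)$ be the $0/1$-risk of $h$. The discrepancy (Mohri & Muñoz Medina, 2012) is
$$\mathrm{disc}(P,Q)=\sup_{h\in\mathcal H}|\mathrm{err}_P(h)-\mathrm{err}_Q(h)|.$$

The *Littlestone dimension* $d=\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of points in which every branch is realized by a hypothesis. We set $\mathrm{Ldim}(\emptyset)=-1$. The *dual VC dimension* $d^*$ is the largest $D$ for which there are $h_1,\dots,h_D\in\mathcal H$ such that $(h_1(x),\dots,h_D(x))$ takes all $2^D$ values. Always $\mathrm{VC}(\mathcal H)\le d$, and $d^*<2^{\mathrm{VC}(\mathcal H)+1}$ when the VC dimension is finite (Assouad, 1983). Throughout, $\gamma,\varepsilon\in(0,1]$ and $n\ge2$, and $c,C$ denote positive absolute constants.

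**Vetting a source.** The learner $A$ holds $n$ i.i.d. examples from $P$, and the source $B$ holds $n$ from $Q$. They exchange messages with discrete distributions and halt almost surely. A party's *view* consists of its data, its coins and the transcript. At the end, $A$ accepts or rejects based on its view. The protocol *$\gamma$-vets* $\mathcal H$ if $A$ accepts

- with probability at least $2/3$ whenever $P=Q$, and
- with probability at most $1/3$ whenever $\mathrm{disc}(P,Q)\ge\gamma$.

This asks for less than estimating the discrepancy, so our lower bounds also apply to estimation.

**Privacy.** Let $V,V'$ be one party's views on two inputs that differ in one example of the other party. The protocol is *statistically $(\varepsilon,\delta)$-private* if for all such inputs and all tests $\psi$,
$$\Pr[\psi(V)=1]\le e^{\varepsilon}\Pr[\psi(V')=1]+\delta. \tag{1}$$

In the *computational* version, $n$ and a finite set $\mathcal X_0\subseteq\mathcal X$ supporting the data are fixed, and the protocol runs in time polynomial in a security parameter $\kappa$. We require correctness, and (1) for probabilistic polynomial-time (PPT) tests, up to negligible terms on some infinite set of values of $\kappa$. We say that $\mathcal H$ is computationally vetted with $n$ examples if such a protocol exists for every finite $\mathcal X_0$.

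Parties follow the protocol, which only strengthens the lower bounds. We write *io-OT* for oblivious transfer that is correct and secure against such PPT parties on an infinite set of values of $\kappa$.

**Theorem 1.** *Let $d<\infty$ and $0<\delta\le1/10$, and suppose that*
$$n\ \ge\ C\,\frac{d^3\sqrt{d^*}\,\ln^{5/2}(n/\delta)}{\gamma^3\varepsilon}. \tag{2}$$
*There is an $(\varepsilon,\delta)$-differentially private algorithm that maps any dataset $S$ of size $n$ to a dataset $\tilde S$ satisfying $\mathrm{disc}(S,\tilde S)\le\gamma$ with probability at least $1-\delta$. Moreover, $\mathcal H$ can be $\gamma$-vetted with $n$ examples, statistical $(\varepsilon,\delta)$-privacy and one message.*

**Theorem 2.** *Suppose that $\mathcal H$ is $\gamma$-vetted with $n$ examples and $(\varepsilon,\delta)$-privacy, where $\delta\le n^{-C}$.*

*(a) If the privacy is statistical, then $n\ge c\max\{\log^* d,\ \sqrt{d^*}/(\gamma\varepsilon)\}$.*

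*(b) If the privacy is computational and io-OT does not exist, then $n\ge c\max\{\log^* d,\ (d^*)^{c}\}$.*

*In both cases, $d$ is finite.*

Fix $\gamma$ and $\varepsilon$. Call $\mathcal H$ statistically, or computationally, *vettable* if for every $a\ge1$ it is $\gamma$-vetted with $(\varepsilon,n^{-a})$-privacy of that kind for some $n$.

**Theorem 3.**

1. *If $d<\infty$, then $\mathcal H$ is statistically vettable.*
2. *If $d=\infty$ and $\mathrm{VC}(\mathcal H)<\infty$, then $\mathcal H$ is not statistically vettable. It is computationally vettable if and only if io-OT exists, and then $O(\mathrm{VC}(\mathcal H)/\gamma^2+1/(\gamma\varepsilon))$ examples suffice.*
3. *If $\mathrm{VC}(\mathcal H)=\infty$, no protocol $\gamma$-vets $\mathcal H$, even without privacy.*

The proofs are in the appendices.

The term $\log^*d$ resembles the lower bound of Alon et al. (2019) for private learning, but it has a different origin. Their bound holds even for a trusted curator, who must output a whole hypothesis. Vetting outputs one bit, and a curator can do it for every VC class. The obstruction here comes from the separation of the two datasets.

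### 3.2 From structure to algorithm

**Algorithm description.** Let $\mathcal F$ consist of the loss functions $(x,y)\mapsto\mathbf 1[h(x)\ne y]$ on $\mathcal Z=\mathcal X\times\{0,1\}$ and their complements. Its two dimensions are at most $2d+1$ and $2d^*+1$ (Appendix A). In this subsection, $d$ and $d^*$ denote the dimensions of $\mathcal F$. Write $S(g)$ for the average of $g$ over $S$.

For $g:\mathcal Z\to\{0,1\}$ and $E\subseteq\mathcal Z$, let $\mathcal F|_{g,E}$ be the set of members of $\mathcal F$ that agree with $g$ on $E$. Given an integer $p\ge2d+1$, define for $0\le r\le d+1$
$$\mathcal F_r=\big\{g:\mathcal Z\to\{0,1\}\ :\ \mathrm{Ldim}(\mathcal F|_{g,E})\ge r\text{ whenever }|E|\le p-r\big\}.$$
These sets do not depend on the data. Clearly $\mathcal F\subseteq\mathcal F_0$ and $\mathcal F_{d+1}=\emptyset$.

Let $\Phi(g)$ be an objective that depends on finitely many values of $g$, and let $\lambda>0$. Give each pair $(g,r)$ with $g\in\mathcal F_r$ the score $u(g,r)=\Phi(g)+\lambda r$, and let $u^*$ be the largest score. Define
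$$\mathcal L_\Phi=\{(g,r):u(g,r)>u^*-\lambda\},\qquad Z_\Phi=\sum_{(g,r)\in\mathcal L_\Phi}e^{u(g,r)}.$$
Proposition 1 shows that $\mathcal L_\Phi$ is finite. Let $W_\Phi$ be the distribution $e^{u}/Z_\Phi$ on it.

> **Algorithm 1: Private synthetic data**
>
> **Inputs:** dataset $S$; parameters $\beta,p,\lambda,k,T$.
>
> 1. Set $\Phi_0=0$.
> 2. For $t=1,\dots,T$:
>    - Draw $(g_1,r_1),\dots,(g_k,r_k)$ independently from $W_{\Phi_{t-1}}$.
>    - Choose $z_t\in\mathcal Z$ maximizing $\sum_i g_i(z)$, breaking ties by a fixed rule.
>    - Set $\Phi_t(g)=\Phi_{t-1}(g)+\beta\,(S(g)-g(z_t))$.
>
> **Return:** $\tilde S=(z_1,\dots,z_T)$.

**Discussion.** Sampling privately from an infinite class is hard because infinitely many functions may be nearly optimal. The bonus $\lambda r$ prevents this. Whenever many functions of rank $r$ agree on the relevant points, some function of rank $r+1$ agrees with them and scores $\lambda$ higher. For example, the indicators of the points outside $S$ are all represented by the zero function.

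### 3.3 Learning from several private sources

**Case 1: the reference data is public.** A source can compute its empirical discrepancy and add Laplace noise of scale $1/(n\varepsilon)$. Finite VC dimension is enough.

**Case 2: the reference data is private.** If $d<\infty$, each of $N$ sources whose size satisfies (2) runs Algorithm 1 once. With probability at least $1-N\delta$, the learner then knows every empirical discrepancy up to $\gamma$. It can also minimize any weighted average of the sources' empirical risks up to $2\gamma$. These are the two steps of the method of Konstantinov & Lampert (2019) that use source data. The learner sends nothing, and a source that deviates from the algorithm merely submits a different dataset. If $d=\infty$, Theorem 3 rules out every statistically private replacement for the first step, including those based on gradient queries.

## 4. Examples

Here $\gamma$ and $\varepsilon$ are constant, and $\delta=n^{-a}$ for a large constant $a$.

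**Linear classifiers.** Halfspaces in $\mathbb R^m$ have finite VC dimension and infinite Littlestone dimension. Vetting them with a sample size independent of the numerical precision is therefore equivalent to io-OT. Since $\log^*$ grows very slowly, this obstruction matters in principle more than at any practical precision.

**Decision stumps.** The $D$ coordinate functions on $\{0,1\}^D$ have $d=\lfloor\log_2D\rfloor$ and $d^*=D$. With io-OT, $O(\log D)$ examples suffice. Without it, $D^{\Omega(1)}$ are needed, even under computational privacy. Since $d^*<2^{d+1}$ always, the worst-case statistical sample size at Littlestone dimension $d$ is $2^{d/2}$ up to factors polynomial in $d$.

**Taxonomies.** Let $\mathcal X$ be the leaves of a complete binary tree of depth $m$, and let $\mathcal H$ consist of the indicators of its subtrees.

- Two subtrees are nested or disjoint, so $d^*=1$.
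- A positive example leaves $m+1$ hypotheses, so $d\le1+\log_2(m+1)$.
- Descending the tree shows that $d_L^*\ge m$.

The earlier general bounds are thus at least $\sqrt m$, whereas Theorem 1 gives $\tilde O(\log^3m)$.

## 5. Conclusion

For binary classes and polynomially small $\delta$, the Littlestone dimension decides whether a source can be vetted privately without cryptography. When it can, the dual VC dimension gives the sample size up to a factor polynomial in $d$. For the remaining VC classes, the assumption needed is exactly io-OT.

Three questions remain open. We do not locate individual classes between $\log^*d$ and $d^3$. We do not obtain the exponent $1/2$ in Theorem 2(b). We also do not know for which classes Algorithm 1 can be made efficient.

## A. Proof of Theorem 1

We first bound the dimensions of $\mathcal F$. The loss functions form a class with optimal online mistake bound $d$, and so do their complements. Run the learner for the first class until it makes $d+1$ mistakes, and then the learner for the second. This shows $\mathrm{Ldim}(\mathcal F)\le2d+1$.

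Complementing functions does not affect dual shattering. The patterns of $D$ loss functions are patterns of $\mathcal H$ or their complements. By Sauer's lemma there are at most $2\sum_{i\le d^*}\binom Di$ of them, which is less than $2^D$ for $D=2d^*+2$. So the dual VC dimension of $\mathcal F$ is at most $2d^*+1$. From now on in this appendix, $d$ and $d^*$ refer to $\mathcal F$.

Let $\bar{\mathcal F}=\bigcup_r\mathcal F_r$. By definition,

$(\star)$ on any $p-d$ points, every $g\in\bar{\mathcal F}$ agrees with some member of $\mathcal F$.

Since $p-d\ge d+1$, a tree of depth $d+1$ shattered by $\bar{\mathcal F}$ would be shattered by $\mathcal F$. Hence $\mathrm{VC}(\bar{\mathcal F})\le\mathrm{Ldim}(\bar{\mathcal F})\le d$.

**Lemma 1.** *If $\Gamma\subseteq\mathcal F_r$ has more than $p^d$ members, then some $g\in\mathcal F_{r+1}$ takes their common value at every point where they all agree.*

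*Proof.* Here $r\le d$. Put $q=p-r-1\ge1$. We claim that some function $g$ agrees with at least two members of $\Gamma$ on every set of at most $q$ points.

Suppose not. We show by induction on $j$ that every $\Gamma'\subseteq\Gamma$ with $\mathrm{Ldim}(\Gamma')\le j$ has at most $(q+1)^j$ members. This is clear for $j=0$. For $j\ge1$, a point $z$ cannot split $\Gamma'$ into two parts of dimension $j$. So we can choose $g(z)$ such that the members of $\Gamma'$ disagreeing with $g$ at $z$ have dimension at most $j-1$. By supposition, there is a set $E$ of at most $q$ points on which at most one member of $\Gamma$ agrees with $g$. Every other member disagrees with $g$ somewhere in $E$, so
$$|\Gamma'|\le1+q(q+1)^{j-1}\le(q+1)^j.$$
Taking $j=d$ gives $|\Gamma|\le p^d$, a contradiction.

Take $g$ as claimed. Applying the claim to single points shows that $g$ preserves the common values. Now let $|E|\le q$. Two members of $\Gamma$ agree with $g$ on $E$ and differ at some point $z$. Both lie in $\mathcal F_r$, and $|E\cup\{z\}|\le p-r$. So $z$ splits $\mathcal F|_{g,E}$ into two parts of dimension at least $r$. Thus $\mathrm{Ldim}(\mathcal F|_{g,E})\ge r+1$, and $g\in\mathcal F_{r+1}$. ∎

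**Proposition 1.** *Let $\Phi$ and $\Phi'$ each depend on at most $M$ points, and suppose that $|\Phi-\Phi'|\le\sigma\le1$ everywhere. Put $G=(d+1)(p(M+1))^d$ and $\zeta=Ge^{1-\lambda}$. Then $|\mathcal L_\Phi|\le G$ and*
$$Z_{\Phi'}\le Z_\Phi\big(\mathbb E_{W_\Phi}e^{\Phi'-\Phi}+\zeta\big). \tag{3}$$
*If $\zeta\le1$, then for every set $\mathcal E$ of pairs,*
$$W_{\Phi'}(\mathcal E)\le e^{2\sigma}W_\Phi(\mathcal E)+7\zeta. \tag{4}$$

*Proof.* Partition $\mathcal L_\Phi$ according to $r$ and the values of $g$ on the $M$ points. By Sauer's lemma there are at most $(d+1)(M+1)^d$ cells. If one had more than $p^d$ members, Lemma 1 would give a pair with the same value of $\Phi$ and rank one higher. Its score would exceed $u^*$, which is impossible. Hence $|\mathcal L_\Phi|\le G$, and likewise for $\Phi'$.

Let $u'$ be the score for $\Phi'$. A pair outside $\mathcal L_\Phi$ has $e^{u'}\le e^{u^*-\lambda+\sigma}\le e^{1-\lambda}Z_\Phi$. Therefore
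$$\sum_{\mathcal L_{\Phi'}\cap\mathcal E}e^{u'}\le\sum_{\mathcal L_\Phi\cap\mathcal E}e^{u}\,e^{\Phi'-\Phi}+\zeta Z_\Phi .$$
Taking $\mathcal E$ to be all pairs gives (3). By symmetry, $Z_\Phi\le(e^\sigma+\zeta)Z_{\Phi'}$. So
$$W_{\Phi'}(\mathcal E)\le(e^\sigma+\zeta)\big(e^\sigma W_\Phi(\mathcal E)+\zeta\big),$$
which implies (4) because $2e+1\le7$. ∎

The dual VC dimension of $\bar{\mathcal F}$ may exceed $d^*$. The next lemma shows that this does not harm sampling.

**Lemma 2.** *Let $\beta\in(0,1)$ and $p\ge Cd/\beta^2$. Let $g_1,\dots,g_k$ be i.i.d. from a finitely supported distribution on $\bar{\mathcal F}$ with mean function $\bar g$. Then*
$$\mathbb E\sup_{z}\Big|\frac1k\sum_ig_i(z)-\bar g(z)\Big|\le2\beta+C\sqrt{d^*/k}.$$

*Proof.* The functions in the support have finitely many joint patterns. So the supremum may be restricted to a fixed finite set $\mathcal Z_0$.

Fix $g$ in the support and a distribution $\mu$ on $\mathcal Z_0$. The sets $\{f\ne g\}$, for $f\in\mathcal F$, have VC dimension at most $d$. By the $\epsilon$-net theorem, some set of at most $p-d$ points meets all those of measure greater than $\beta$. By $(\star)$, some $f\in\mathcal F$ agrees with $g$ on this set, and so $\mu(f\ne g)\le\beta$. The minimax theorem now gives a distribution $\nu_g$ on $\mathcal F$ with $\nu_g\{f:f(z)\ne g(z)\}\le\beta$ for all $z\in\mathcal Z_0$.

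Draw $f_i\sim\nu_{g_i}$ independently. The $f_i$ are i.i.d. members of $\mathcal F$, and $\mathbb E[f_i\mid g_i]$ is within $\beta$ of $g_i$ on $\mathcal Z_0$. By Jensen's inequality, the quantity to be bounded is at most
$$2\beta+\mathbb E\max_{z\in\mathcal Z_0}\Big|\frac1k\sum_if_i(z)-\mathbb Ef_1(z)\Big|.$$
The maps $f\mapsto f(z)$ form a class of VC dimension at most $d^*$, so the last term is at most $C\sqrt{d^*/k}$. ∎

*Proof of Theorem 1.* With a large constant $C_0$, set
$$\Lambda=\ln(n/\delta),\qquad\beta=\gamma/11,\qquad\lambda=15d\Lambda,$$
$$p=\lceil C_0d/\beta^2\rceil,\qquad k=\lceil C_0d^*\Lambda/\beta^2\rceil,\qquad T=\lceil\lambda(d+1)/\beta^2\rceil .$$
By (2), we have $p,T,1/\beta\le n$ and $k\le n^2$. Each $\Phi_t$ depends on at most $M=2n$ points. Hence $G\le(d+1)(3n^2)^d\le n^{5d}$, and $\zeta\le\delta/(14n^3)\le\beta^2$.

*Privacy.* Given the earlier draws, replacing one example changes the objective by at most $\sigma=\beta T/n$. By (4), each of the $m=kT$ draws is $(\varepsilon_0,7\zeta)$-private with $\varepsilon_0=2\sigma$. Advanced composition (Dwork & Roth, 2014, Theorem 3.20) shows that the sequence of draws is private with parameters
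$$\varepsilon_0\sqrt{2m\ln(2/\delta)}+m\varepsilon_0(e^{\varepsilon_0}-1)\qquad\text{and}\qquad 7m\zeta+\delta/2\le\delta.$$
The first summand is $O(d^3\sqrt{d^*}\Lambda^{5/2}/(\gamma^3n))$, which is at most $\varepsilon/2$ by (2). The second is at most $2m\varepsilon_0^2\le\varepsilon/2$. The output is a function of the draws.

*Accuracy.* Let $\bar g_t$ be the mean function under $W_{\Phi_{t-1}}$. By Lemma 2 and McDiarmid's inequality, the sample mean in round $t$ is uniformly within $4\beta$ of $\bar g_t$, except with probability $e^{-2k\beta^2}\le\delta/T$. Suppose that this holds in every round. Then
$$\bar g_t(z_t)\ge\sup_z\bar g_t(z)-8\beta\ge S(\bar g_t)-8\beta.$$
Using (3) and $e^x\le1+x+x^2$ for $|x|\le1$, we get $Z_{\Phi_t}\le(1+10\beta^2)Z_{\Phi_{t-1}}$. Also $Z_{\Phi_0}\le Ge^{\lambda d}\le e^{\lambda(d+1)}$. For $f\in\mathcal F\subseteq\mathcal F_0$, the largest score for $\Phi_T$ is at least $\Phi_T(f)$. So
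$$\beta T\big(S(f)-\tilde S(f)\big)=\Phi_T(f)\le\ln Z_{\Phi_T}\le\lambda(d+1)+10\beta^2T\le11\beta^2T.$$
Since $\mathcal F$ is closed under complements, $\mathrm{disc}(S,\tilde S)\le\gamma$.

*Vetting.* The source sends a synthetic dataset of accuracy $\gamma/4$. The learner accepts if its discrepancy from the reference sample is at most $\gamma/2$. Since $n\ge Cd/\gamma^2$, with probability at least $0.9$ both samples have discrepancy less than $\gamma/8$ from their distributions. The decision is thus correct with probability at least $0.8$. ∎

## B. Proof of Theorem 2

We use only examples with label $0$ from a finite set of points, so that $\mathrm{err}_P(h)=P(h=1)$.

We treat the two kinds of privacy together. In the statistical case, all tests are *admissible*. In the computational case, the PPT tests are. There are countably many PPT experiments with input $1^\kappa$ and a one-bit output. By a diagonal argument, we shrink the infinite set of good values of $\kappa$ so that the acceptance probability of each experiment converges along it. All probabilities below denote these limits, so negligible terms disappear.

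In the computational case, our auxiliary random choices have finitely many outcomes and rational probabilities. They can be sampled with error $2^{-\kappa}$, and their coins can be resampled from the outcome. We therefore omit those coins from the views.

Let $\Delta(V,V')$ be the supremum of $|\Pr[\psi(V)=1]-\Pr[\psi(V')=1]|$ over admissible tests. It satisfies the triangle inequality and is convex under mixing. For tuples of independent views it is at most the sum over the components, because a test can sample the other components itself.

### B.1 AND gates

A *$\beta$-gate* is a protocol between a sender with a bit $a$ and a receiver with a bit $b$ such that:

- **(G1)** If $b=1$, an admissible test on the receiver's view recovers either value of $a$ with error at most $\beta$.
- **(G2)** If $b=0$, the receiver's views for $a=0$ and $a=1$ have $\Delta\le\beta$.
- **(G3)** If $a=0$, the sender's views for $b=0$ and $b=1$ have $\Delta\le\beta$.

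**Lemma 3.** *In the statistical setting, let $\mu_{xy}$ be the law of the transcript on inputs $x,y$. Let $\mathrm{acc}(x,y)$ be the probability that a fixed test accepts the view of the party holding $x$. Then for all $x',y'$,*
$$\mathrm{acc}(x,y)\le\mathrm{TV}(\mu_{xy},\mu_{x'y'})+\sqrt{\mathrm{acc}(x,y')}.$$

*Proof.* The probability of a transcript $\tau$ is a function of $(x,\tau)$ times a function of $(y,\tau)$. Hence $\mu_{xy}\mu_{x'y'}=\mu_{xy'}\mu_{x'y}$. Given $x$ and $\tau$, the test accepts with a probability $q(\tau)$ that does not depend on $y$. By Cauchy–Schwarz,
$$\mathrm{acc}(x,y)-\mathrm{TV}(\mu_{xy},\mu_{x'y'})\le\sum_\tau q\min(\mu_{xy},\mu_{x'y'})\le\sum_\tau q\sqrt{\mu_{xy'}\mu_{x'y}}\le\sqrt{\mathrm{acc}(x,y')}.\qquad∎$$

We use the following amplification theorem (Wullschleger, 2007, Chapter 7). There is a constant $\beta_1>0$ such that semi-honest oblivious transfer can be built from any polynomial-time protocol with these properties:

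- The sender outputs bits $x_0,x_1$, the receiver outputs bits $j,z$, and $\Pr[z\ne x_j]\le\beta_1$.
- No PPT algorithm guesses $j$ from the sender's view, or $x_{1-j}$ from the receiver's view, with probability above $1/2+\beta_1$, even when told whether $z=x_j$.

The reduction is black-box and treats each $\kappa$ separately, so it applies on any infinite set of security parameters.

**Proposition 2.** *There is a constant $\beta_0\in(0,0.1]$ such that no statistical $\beta_0$-gate exists, and a computational $\beta_0$-gate implies io-OT.*

*Proof.* In a statistical $\beta$-gate, the transcripts for $(a,b)=(0,1)$ and $(1,0)$ are within $2\beta$ of each other. Lemma 3, applied to the test "the receiver decodes $0$", gives $1-\beta\le2\beta+\sqrt\beta$. This fails for $\beta\le0.1$.

Given a computational $\beta$-gate, define a *trial* as follows. The sender picks uniform bits $x_0,x_1$, and the receiver picks uniform bits $j,z$. For each $(i,w)\in\{0,1\}^2$ they run the gate with
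$$a=\mathbf 1[x_i\ne w],\qquad b=\mathbf 1[(i,w)=(j,z)].$$
The trial succeeds if the receiver decodes $0$ in gate $(j,z)$. After $m$ independent trials, the receiver announces the first successful one, or the first trial if none succeeds. Both parties output their bits from that trial.

Compare this with an ideal announcement of the first trial in which $z=x_j$. Outside an event of probability $m\beta+2^{-m}$, such a trial exists, the two announcements agree, and the output is correct.

Condition on the ideal announcement. The other trials are efficiently samplable and independent of the announced one. In the announced trial, $x_0,x_1,j$ are uniform and $z=x_j$.

- Changing $x_{1-j}$ affects only two gates, both with $b=0$.
- Changing $j$ affects only the gates $(0,x_0)$ and $(1,x_1)$, both with $a=0$.

By (G2) and (G3), the relevant view changes by at most $2\beta$ in each case. So both guessing probabilities in the real protocol are at most $1/2+(m+1)\beta+2^{-m}$, even given the error bit. Choose $m$ and then $\beta_0$ so that $(m+1)\beta_0+2^{-m}<\beta_1$. ∎

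### B.2 The Littlestone dimension

**Proposition 3.** *If $\delta\le c/n^4$ and $\log^*d\ge Cn$, then private vetting with $n$ examples yields a $\beta_0$-gate.*

*Proof.* A class with $\mathrm{Ldim}\ge2^m$ has points $x_1,\dots,x_m$ and hypotheses with $h_i(x_l)=\mathbf 1[l\ge i]$ (Alon et al., 2019, Theorem 3, after Shelah and Hodges). We work on these points, ordered by index. We may assume that each party first shuffles its data.

*Step 1: a weak comparison of two points.* Let $\omega=1/(100n^2)$. Color each set of $2n$ points by listing, for every way of dividing it equally between the parties, the acceptance probability rounded down to a multiple of $\omega$. By Ramsey's theorem there is a large homogeneous set $Y$, which we take of even size at least $200n^2$. On distinct points of $Y$, the rounded acceptance probability depends only on how the two datasets interleave.

If $P=Q$ is uniform on $Y$, all examples are distinct with probability at least $0.99$. So some interleaving has rounded acceptance probability at least $0.64$.

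If $P$ and $Q$ are uniform on the upper and lower halves of $Y$, then $\mathrm{disc}(P,Q)=1$, and again the examples are distinct with probability at least $0.99$. So the interleaving with all of $A$'s points on top has value at most $0.34$.

These two interleavings are joined by at most $n^2$ swaps of adjacent points. One swap therefore changes the value by at least $0.3/n^2$. Fix the other $2n-2$ examples of that swap at the two ends of $Y$, and let $Y'$ be the set of points between them.

We obtain a protocol in which $A$ holds one point $x\in Y'$ and $B$ holds one point $y\in Y'$. Its acceptance probabilities for $x>y$ and for $x<y$ lie in two intervals at distance at least $1/(4n^2)$. Any two inputs of a party are now neighbors.

*Step 2: views as bounded vectors.* Fix $y$. In the statistical case, let $\mu_x$ be the law of $B$'s view. In the computational case, enumerate the PPT tests $\psi_1,\psi_2,\dots$, and let $\mu_x$ be the limiting law on $\{0,1\}^{\mathbb N}$ of their outputs on $B$'s view. This law exists by Kolmogorov's extension theorem.

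For a fixed $x_0\in Y'$, we have $\mu_x(\mathcal E)\le e\,\mu_{x_0}(\mathcal E)+\delta$ for all events $\mathcal E$. In the computational case this holds for cylinder sets, which are PPT tests, and extends to Borel sets by the monotone class theorem.

So the measure $\min(\mu_x,e\mu_{x_0})$ omits at most $\delta$ of the mass of $\mu_x$. Let $v_x^y\in L^2(\mu_{x_0})$ be its density, which takes values in $[0,e]$. If $x$ is drawn uniformly from $I$ or from $I'$, the two resulting views of $B$ satisfy
$$\Delta\le\Big\|\frac1{|I|}\sum_{x\in I}v_x^y-\frac1{|I'|}\sum_{x\in I'}v_x^y\Big\|_2+\delta. \tag{5}$$
Define vectors $w_y^x$ for $A$'s view in the same way.

*Step 3: the gate.* Let $s$ be a large integer. Color each triple $i<j<l$ in $Y'$ by the numbers $\langle v_j^i,v_l^i\rangle$ and $\langle w_i^l,w_j^l\rangle$, rounded down to multiples of $1/s$. Take a homogeneous set of size $4s$ and divide it into consecutive blocks of size $s$,
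$$J_0<I_1<J_1<I_0 .$$
Let $y\in J_0$. All inner products between distinct vectors $v_x^y$ with $x\in I_0\cup I_1$ lie in one interval $[\theta,\theta+1/s]$, where $\theta\ge0$. So for $I_0$ and $I_1$, the squared norm in (5) is at most
$$s^{-2}\big(2se^2+2s(s-1)(\theta+1/s)-2s^2\theta\big)\le17/s .$$
The same bound holds for $A$'s views when $x\in I_0$ and $y$ is drawn from $J_0$ or $J_1$.

Let the sender $B$ draw $y$ uniformly from $J_a$, and let the receiver $A$ draw $x$ uniformly from $I_b$. They repeat this independently $R=O(n^4)$ times.

If $b=1$, then $x>y$ exactly when $a=0$. So (G1) follows from Step 1 and Hoeffding's inequality. The distances in (G2) and (G3) are at most $R(\sqrt{17/s}+\delta)$. This is at most $\beta_0$ for a suitable $s=O(n^8)$.

It remains to bound $m$. By Erdős & Rado (1952), a coloring of $t$-sets with $q$ colors has a homogeneous set of size $\ell$ once the ground set exceeds a tower of height $t$ with $O(\ell q\log q)$ on top. Step 3 therefore needs $|Y|$ at most doubly exponential in a polynomial of $n$. Step 1 has $t=2n$ and $q\le(100n^2+1)^{4^n}$. Hence some $m$ with $\log^*m=O(n)$ suffices. ∎

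### B.3 The dual VC dimension

Fix a positive integer $D\le d^*$. Identify $2^D$ points with $\{0,1\}^D$ so that the coordinate functions are hypotheses. Datasets are then $n\times D$ binary matrices.

Let $K=2^L$ lie in $[n,2n)$, and put
$$\omega=\frac\gamma K,\qquad\theta_k=\frac{1-\gamma}2+k\omega\quad(0\le k\le K),\qquad r_k=\theta_k-\frac\omega2\quad(1\le k\le K).$$
For $x\in\{0,1\}$ define
$$\xi_k(x)=\frac{\omega\,(x-r_k)}{2r_k(1-r_k)},\qquad\chi_k=\frac{\omega}{2\sqrt{r_k(1-r_k)}} .$$
The densities of $\mathrm{Ber}(\theta_k)$ and $\mathrm{Ber}(\theta_{k-1})$ with respect to $\mathrm{Ber}(r_k)$ are $1+\xi_k$ and $1-\xi_k$. Under $\mathrm{Ber}(r_k)$,
$$\mathbb E\xi_k=0,\qquad\mathbb E|\xi_k|=\omega,\qquad\mathbb E\xi_k^2=\chi_k^2\le\omega\le1/n,$$
where we used $r_k(1-r_k)\ge\omega/4$. By convexity,
$$\chi:=\sum_k\chi_k\le\int_{\theta_0}^{\theta_K}\frac{dr}{2\sqrt{r(1-r)}}=\arcsin\gamma\le1.6\gamma .$$
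Choose a rational probability vector $(\pi_k)$ with $\pi_k\ge\chi_k/(2\chi)$.

For $s,t\in\{0,\dots,K\}$, define a protocol $\Pi[s,t]$ in which $A$ has input $s$ and $B$ has input $t$:

1. $A$ announces a uniform column $J$ and, for each $j\ne J$, an independent type $k_j\sim\pi$.
2. Each party draws a matrix of independent bits. Column $j\ne J$ has mean $r_{k_j}$. Column $J$ has mean $\theta_s$ for $A$ and $\theta_t$ for $B$.
3. They run the vetting protocol on these matrices.

Denote the views by $V_A[s,t]$ and $V_B[s,t]$. By correctness, $A$ accepts with probability at least $2/3$ in $\Pi[K,K]$ and at most $1/3$ in $\Pi[K,0]$.

**Lemma 4.** *With $\eta=25n\gamma(\varepsilon/\sqrt D+\delta)$,*
$$\sum_{k=1}^K\ \max_{t\in\{k-1,k\}}\Delta\big(V_B[k,t],V_B[k-1,t]\big)\le\eta .$$
*The same holds with the parties exchanged.*

*Proof.* For each $k$, fix $t_k\in\{k-1,k\}$ and an admissible test $\psi_k$. Let $\sigma_k=1$ if $t_k=k$, and $\sigma_k=-1$ otherwise. It suffices to bound
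$$\Sigma=\sum_k\big(\mathbb E\psi_k(V_B[k,t_k])-\mathbb E\psi_k(V_B[k-1,t_k])\big).$$

Consider the experiment in which all $D$ columns receive independent types, and both matrices $X$ (of $A$) and $Y$ (of $B$) have column means $r_{k_j}$. Let $V$ be $B$'s view of the vetting protocol. Let $\phi_j(V)$ be the output of $\psi_{k_j}$ on $V$, preceded by the announcement of $j$ and the other types.

Conditionally on $k_j=k$, the two protocols being compared, with $J=j$, arise from this experiment by changing the density of column $j$. Telescoping $\prod_i(1+\xi_k(X_{ij}))-\prod_i(1-\xi_k(X_{ij}))$ gives
$$\Sigma=\frac2D\sum_{i=1}^n\mathbb E\,U_i(V),\qquad U_i(V)=\sum_{j=1}^D\phi_j(V)\,\frac{w_{ij}\,\xi_{k_j}(X_{ij})}{\pi_{k_j}},$$
where, with $k=k_j$,
$$w_{ij}=\prod_{l<i}\big(1+\xi_k(X_{lj})\big)\prod_{l>i}\big(1-\xi_k(X_{lj})\big)\prod_{l=1}^n\big(1+\sigma_k\xi_k(Y_{lj})\big).$$
Given the types, $w_{ij}$ is nonnegative and independent of row $i$ of $X$. It has mean $1$ and second moment at most $(1+1/n)^{2n}\le e^2$.

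Let $V'$ be $B$'s view when the protocol is run with row $i$ of $X$ replaced by an independent copy. The formula for $U_i$ still uses the original row. Given the types, the variables $\xi_{k_j}(X_{ij})$ are centered, mutually independent, and independent of their coefficients in $U_i(V')$. Hence $\mathbb EU_i(V')=0$ and
$$\mathbb EU_i(V')^2\le e^2D\sum_k\chi_k^2/\pi_k\le2e^2\chi^2D .$$
In particular, $\mathbb E|U_i(V')|\le6.2\gamma\sqrt D$.

Also $|U_i|\le M_i:=\sum_jw_{ij}|\xi_{k_j}(X_{ij})|/\pi_{k_j}$, and $\mathbb EM_i=DK\omega=D\gamma$.

Condition on the types and all the data, including the new row. Then $U_i$ takes finitely many values, and its level sets are admissible tests. Apply (1) to the level sets of its positive and negative parts, and then average over the conditioning. This gives
$$\mathbb EU_i(V)\le\mathbb EU_i(V')+(e^\varepsilon-1)\,\mathbb E|U_i(V')|+2\delta\,\mathbb EM_i\le12.4\,\varepsilon\gamma\sqrt D+2\delta\gamma D .$$
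Summing over $i$ proves $\Sigma\le\eta$. ∎

**Proposition 4.** *If $D\ge n^C$ and $\delta\le n^{-C}$, then private vetting with $n$ examples yields a $\beta_0$-gate.*

*Proof.* A protocol that $\gamma$-vets also $1$-vets, so take $\gamma=1$. Let $\beta=\beta_0/2$. Choose a constant $M$ such that $M$ repetitions turn any test with advantage above $\beta$ into one with both errors at most $\beta$. Put $R_\ell=M^{L-\ell}$, and write $V^R$ for $R$ independent copies of $V$.

Call level $\ell\in\{0,\dots,L\}$ *hidden* if, whenever $|s-t|=2^\ell$,
$$\Delta\big(V_B[s,t]^{R_\ell},V_B[t,t]^{R_\ell}\big)\le\beta\qquad\text{and}\qquad\Delta\big(V_A[s,t]^{R_\ell},V_A[s,s]^{R_\ell}\big)\le\beta .$$
Level $0$ is hidden by Lemma 4, because $M^L\eta\le(2n)^{\log_2M}\eta\le\beta$ for large $C$. Level $L$ is not hidden, because $A$'s decision separates $V_A[K,0]$ from $V_A[K,K]$ with advantage $1/3$. So some level $\ell$ is hidden while level $\ell+1$ is not.

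By symmetry, suppose that the first inequality fails at level $\ell+1$ for $(s,t)$. Let $u=(s+t)/2$. The parties run $\Pi$ independently $R_\ell=MR_{\ell+1}$ times, with these inputs:

- The sender $A$ uses $s$ if $a=1$, and $u$ if $a=0$.
- The receiver $B$ uses $t$ if $b=1$, and $u$ if $b=0$.

By the choice of $M$, some admissible test accepts $V_B[s,t]^{R_\ell}$ with probability at least $1-\beta$, and $V_B[t,t]^{R_\ell}$ with probability at most $\beta$. Since level $\ell$ is hidden, it accepts $V_B[u,t]^{R_\ell}$ with probability at most $2\beta$. This is (G1).

Property (G2) compares $V_B[s,u]^{R_\ell}$ with $V_B[u,u]^{R_\ell}$. Property (G3) compares $V_A[u,t]^{R_\ell}$ with $V_A[u,u]^{R_\ell}$. Both hold because level $\ell$ is hidden. ∎

*Proof of Theorem 2.* In both parts, Proposition 2 excludes a $\beta_0$-gate. Proposition 3 then shows that $d$ is finite and $n\ge c\log^*d$. Proposition 4 gives $d^*<n^C$, which completes part (b).

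For part (a), take $D=d^*$ and move from $\Pi[0,0]$ to $\Pi[K,K]$ by the steps
$$(k-1,k-1)\to(k,k-1)\to(k,k).$$
The transcript is part of both views. So by Lemma 4, its laws at the two ends are within total variation distance $2\eta$. Lemma 3 gives $2/3\le2\eta+\sqrt{1/3}$, and hence $\eta\ge0.04$. Since $25n\delta\le0.01$, we obtain $n\ge\sqrt{d^*}/(1000\gamma\varepsilon)$. ∎

## C. Proof of Theorem 3

*Part 1.* For fixed $a$ and $\delta=n^{-a}$, the conditions of Theorem 1 hold for all large $n$.

*Part 2.* Theorem 2, with $a=C$, gives the statistical impossibility and the necessity of io-OT.

For sufficiency, we may assume that $\gamma$ and $\varepsilon$ are rational, at the cost of a factor of two in each. Given the two samples $S_A$ and $S_B$, consider the bit
$$\mathbf 1\big[\mathrm{disc}(S_A,S_B)+\mathrm{Lap}(1/(n\varepsilon))\le\gamma/2\big].$$
It is $(\varepsilon,0)$-private, because one example changes the discrepancy by at most $1/n$. By uniform convergence, it vets $\mathcal H$ correctly with probability at least $0.9$ when $n\ge C(\mathrm{VC}(\mathcal H)/\gamma^2+1/(\gamma\varepsilon))$.

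On a finite $\mathcal X_0$, this is a fixed randomized function with finitely many inputs, and it can be sampled with error $2^{-\kappa}$. Given oblivious transfer, two semi-honest parties can compute any such function so that each view can be simulated from that party's input and the output (Goldreich, 2004, Chapter 7). The resulting protocol is computationally private on the set of $\kappa$ where the oblivious transfer is secure.

*Part 3.* Take a shattered set of size $2m$, with all labels $0$. Compare two experiments. In the first, $P=Q$ is uniform on the set. In the second, $P$ and $Q$ are uniform on a random half and on its complement, so $\mathrm{disc}(P,Q)=1$.

In both experiments the $2n$ examples are distinct with probability $1-O(n^2/m)$. Conditionally on this, they form a uniform tuple of distinct points. The two acceptance probabilities therefore differ by $O(n^2/m)$, which is less than $1/3$ for large $m$. ∎
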